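# How Much Survives Over-smoothing? A Sharp Logarithmic Law for Deep State Space Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep State Space Models (SSMs) are believed to face a dilemma: depth is needed to overcome recency bias, but depth causes over-smoothing. Existing bounds describe when all tokens have collapsed. We ask how many independent directions of the input can survive before that point. For non-expansive selective SSMs of depth $L$, width $D$ and context length $T\gg L$, we prove that the largest possible effective rank of the token-mixing matrix is $(\kappa+o(1))DT/\log L$. The constant $\kappa$ is explicit and does not depend on the state size. Time-invariant SSMs retain only $O(DT/\sqrt L)$ directions. We then determine when the dilemma is real. If the weight on a zero-polarized channel is bounded away from one and the other gates are bounded away from zero and one, the best fraction of directions that can cross a gap of $d$ tokens is $\Theta(1/\log d)$, with depth unrestricted. If each token may read the zero-polarized channel exclusively, every direction can cross, and the optimal depth is $\Theta(d\log d)$.

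## 1 Introduction

State Space Models such as S4 (Gu et al., 2021) and Mamba (Gu & Dao, 2023) replace attention by a gated linear recurrence. S4 uses the same coefficients at every position, whereas Mamba selects them token by token.

Wang et al. (2025) identified two opposing limitations of these models. A single layer forgets exponentially fast, so long-range interaction calls for depth. However, a non-expansive layer contracts token differences by a factor $1-A_{min}^{T-1}$, where $A_{min}$ is its smallest gate, so depth causes over-smoothing. As a remedy they proposed *polarization*, which fixes one gate at zero and another at one.

This contraction factor takes effect only at a depth exponential in $T$. It is the same for S4 and Mamba, and it concerns only the largest difference between two tokens. A model that retains two distinct tokens and one that retains a thousand can satisfy it equally well. It therefore does not tell us what depth costs, or whether the cost can be avoided.

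In this paper, we ask **how many independent directions of the input can survive $L$ layers, and how many can be carried over a long distance.** We first find the optimal decay rate of the $K$-th singular value of the mixing matrix, which is $e^{-(\kappa+o(1))DT/K}$ per layer. The upper bound allows any width, state size, signed channel mixing and selection rule. A matching construction needs one recurrent state per channel. In particular, a selective SSM can keep a fraction $1/g$ of all directions for $e^{(\kappa+o(1))g}$ layers, while a time-invariant SSM can do so for only $O(g^2)$ layers.

We then turn to distance. Adding a zero-polarized channel does not by itself remove the logarithmic loss. The loss disappears when the read-out can select that channel exclusively, and we determine the depth this requires up to a constant factor.

## 2 Preliminaries

**Non-expansive SSMs.** Fix $0<\alpha<\beta\le1$, which play the roles of $A_{min}$ and $A_{max}$, and fix $p_0\in[0,1]$. A layer maps $x_1,\dots,x_T\in\mathbb R^D$ to $y_1,\dots,y_T\in\mathbb R^D$ by

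$$
\begin{aligned}
h_{t,i,n}&=a_{t,i,n}h_{t-1,i,n}+(1-a_{t,i,n})\,b_{t,i,n}^\top x_t,\qquad h_{0,i,n}=0,\\
y_{t,i}&=(1-p_{t,i})\,h_{t,i,0}+p_{t,i}\sum_{n=1}^N c_{t,i,n}h_{t,i,n}.
\end{aligned}\tag{1}
$$

Here $i\in[D]$ indexes channels and $n\in\{0,\dots,N\}$ indexes states. State $0$ is zero-polarized, meaning $a_{t,i,0}=0$. The only other constraints are

$$
a_{t,i,n}\in[\alpha,\beta]\ \ (n\ge1),\qquad p_{t,i}\in[p_0,1],\qquad \|b_{t,i,n}\|_1\le1,\qquad \|c_{t,i}\|_1\le1 .
$$

This is the non-expansive regime $(A_t)_{n,n}+\Delta_t\le1$ of Wang et al. (2025, Theorem 4.2), with encoders and decoders of gain at most one. The case $p_0=1$ has no zero-polarization. The case $0<p_0<1$ includes convex skip connections. We call the case $p_0=0$ *selective polarization*.

**Stacks.** A *stack* is a composition of $L$ such layers. Its coefficients may depend arbitrarily on the layer, the position and the input. Activations with $|\phi(x)|\le|x|$, such as ReLU and SiLU, can be absorbed into $b$. A stack is *time-invariant* if its coefficients do not depend on $t$.

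**Mixing matrix.** With the coefficients held at their realized values, layer $\ell$ is a $DT\times DT$ matrix $M_\ell$, the hidden attention of Ali et al. (2024). The output of the stack is $Px$, where $P=M_L\cdots M_1$. We write $\sigma_1\ge\sigma_2\ge\cdots$ for singular values, and $\operatorname{rank}_\epsilon$ for the number of singular values exceeding $\epsilon$.

Constants $c,C>0$ and asymptotic notation may depend on $\alpha,\beta,p_0$ and on fixed tolerances $\epsilon,\gamma$. They never depend on $D$ or $N$.

## 3 How Many Directions Can Survive Depth?

### 3.1 Selective SSMs Obey a Logarithmic Law

Throughout this section $p_0>0$. For $\beta<1$, define

$$
\Lambda_-(s)=\log\Big(1-p_0+p_0\frac{1-\alpha}{1-\alpha e^s}\Big),\qquad
\Lambda_+(s)=\log\frac{1-\beta}{1-\beta e^s}.
$$

These are the cumulant generating functions of the shortest and longest lag distributions a layer can produce. Their means are $m_-=p_0\alpha/(1-\alpha)$ and $m_+=\beta/(1-\beta)$. For $v\in(m_-,m_+)$, let $\theta(v)$ and $\eta(v)$ be the positive solutions of $\Lambda_-(\theta)=v\theta$ and $\Lambda_+(-\eta)=-v\eta$. Set

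$$
\kappa_v=\Big(\frac1{\theta(v)}+\frac1{\eta(v)}\Big)^{-1},\qquad \kappa=\max_{m_-<v<m_+}\kappa_v.\tag{2}
$$

For $\beta=1$, set $\kappa=\log(1/\alpha)$, which is the limit of (2).

**Theorem 3.1 (Optimal smoothing rates).** *For each $\gamma\in(0,1)$ there is a constant $C$ such that the following holds for all $L,T,D,N,K\ge1$ with $g:=DT/K\ge C$.*

*(i) Every stack satisfies* $\ \sigma_K(P)\le3\sqrt g\,\exp\big(-Le^{-(1+\gamma)\kappa g}\big)$.

*(ii) If $T\ge C(L+g)$, some stack satisfies* $\ \sigma_K(P)\ge(1-\gamma)\exp\big(-Le^{-(1-\gamma)\kappa g}\big)$.

**Corollary 3.2 (Logarithmic law).** *Fix $\epsilon\in(0,1)$. As $L\to\infty$ with $L=o(T)$,*

$$
\max_{\text{stacks}}\operatorname{rank}_\epsilon(P)=(\kappa+o(1))\frac{DT}{\log L}.
$$

*The upper bound holds whenever $L,T\to\infty$.*

The proofs are in Appendices B.2 and B.3. When $\beta=1$, the per-layer rate is $A_{min}^{(1+o(1))DT/K}$. This extends the term $A_{min}^{T-1}$ of Wang et al. (2025) along the spectrum, and shows that the extension is sharp.

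**What does an optimal stack do?** It divides the sequence into cells of about $\kappa^{-1}\log L$ tokens that drift by $v$ positions per layer. Large gates on one side of a cell and small gates on the other push information back toward its interior. The two sides need widths $\log L/\theta(v)$ and $\log L/\eta(v)$ to keep the leakage below $1/L$. Part (i) shows that no use of content, channels or extra states packs directions more tightly.

**The gate range sets the constant.** For $p_0=1$ and $\beta\downarrow\alpha$, we have $\kappa\sim(\beta-\alpha)/(2\alpha)$. The spread $A_{max}-A_{min}$, which Wang et al. (2025) measured to motivate polarization, is thus proportional to the surviving rank in this limit.

### 3.2 The Roles of Selection and Context Length

**Proposition 3.3 (Time-invariant stacks).** *Every time-invariant stack has $\operatorname{rank}_\epsilon(P)=O(DT/\sqrt L)$.*

**Proposition 3.4 (Cutoff).** *Fix $\epsilon,\gamma\in(0,1)$. If $L\to\infty$ with $L\le(1-\gamma)T/m_-$, the largest value of $\operatorname{rank}_\epsilon(P)$ is $\Theta(DT/\log L)$. If $L\ge(1+\gamma)T/m_-$, every row of every $P$ has $\ell_1$ norm at most $e^{-cT}$.*

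Both are proved in Appendix B.4. Selection replaces $\sqrt L$ by $\log L$, and the logarithmic regime lasts until an abrupt collapse at depth $T/m_-$.

## 4 Understanding the Price of Long Range

We now combine over-smoothing with recency. Take $T=3d$, and let $B$ be the $Dd\times Dd$ block of $P$ that maps the first $d$ inputs to the last $d$ outputs. A direction counts toward $\operatorname{rank}_\epsilon(B)$ only if it crosses a gap of $d$ tokens and remains distinguishable afterwards.

**Theorem 4.1 (Quantitative dilemma).** *Fix $\epsilon\in(0,1)$ and $\beta<1$, and let $d\to\infty$.*

*(i) For any $p_0\ge0$, every time-invariant stack of any depth has $\operatorname{rank}_\epsilon(B)=O(D\sqrt d)$.*

*(ii) If $p_0>0$, the maximum of $\operatorname{rank}_\epsilon(B)$ over all stacks of all depths is $\Theta(Dd/\log d)$. This also holds for $\beta=1$ if $N\le d^{1-\gamma}$ for a fixed $\gamma>0$.*

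The proof is in Appendix B.5. In these models the dilemma is unavoidable, since the fraction of directions that cross tends to zero for every choice of depth and weights. Allowing gates equal to one does not change this order unless the state is almost as large as the gap.

## 5 Discussions

**Scope of the model.** Our results concern the non-expansive recurrence (1). They do not cover normalization layers, unscaled residual additions or separate short convolutions. They also do not cover the one-polarized channel as implemented by Wang et al. (2025). That channel keeps $\Delta_t>0$, so it lies outside the hypothesis of their over-smoothing theorem as well.

**Mixing matrix versus Jacobian.** The Jacobian of a selective SSM also contains derivatives of the coefficients. Differentiating (1) gives a linear recurrence with the same gates. Our upper bounds apply to the Jacobian whenever this linearization can again be written in the form (1) with the stated constraints.

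**Access to position.** Our constructions choose coefficients from the layer and the position alone, so they work for all inputs simultaneously. A model whose gates see only the current token needs a positional code to implement them. For Theorem 3.1, a periodic code suffices. The results are asymptotic, and we make no claim that training finds these constructions.

## 6 Escaping the Dilemma via Selective Polarization

When $p_0=0$, a token can be left untouched for any number of layers. This is not obviously useful, because every step that moves information still blurs it. Nevertheless, it removes the dilemma.

**Theorem 6.1 (Optimal depth for full-rank transport).** *Let $p_0=0$, $\beta<1$ and $0<\epsilon<(1-\alpha)/(1+\alpha)$. There is a constant $C$ such that, for all $d\ge C$ and $L\ge Cd$,*

$$
\max_{\text{stacks of depth }L}\operatorname{rank}_\epsilon(B)=\Theta\Big(D\min\Big\{d,\frac L{\log d}\Big\}\Big).
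$$

*Depth $Cd\log d$ and $N=1$ suffice for the full rank $Dd$. Conversely, any fixed positive fraction of the full rank requires depth $\Omega(d\log d)$, whatever the state size.*

The proof is in Appendices B.5 and B.6. Tokens at rest can be packed densely, while tokens in motion need a spacing of order $\log d$. The construction releases tokens one at a time, carries them across the gap at this spacing, and packs them again on arrival. Up to a vanishing error, the result is a shift by $2d$ with the blur of a single layer.

## 7 Conclusion

We determined how much of its input a deep non-expansive SSM can keep. The optimal fraction is $(\kappa+o(1))/\log L$, and long-range transport suffers a similar logarithmic loss. Selective polarization replaces this loss in rank by a logarithmic factor in depth, and that factor is necessary. When $L$ is proportional to $T$, we have determined the order of the surviving rank but not its leading constant.

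## Appendix A. Other Related Work

Rank collapse was studied for attention by Dong et al. (2021) and Wu et al. (2024), and for SSMs by Arangath Joseph et al. (2024). Their rates concern the distance of the features from a rank-one configuration. Vo et al. (2024) analyze token dynamics in continuous depth. Cheng et al. (2026) give conditions under which depth linear in $T$ aligns all tokens with the first one in a spherical model of Mamba, which parallels the collapse half of Proposition 3.4. Hoang et al. (2025) measure the effective rank of trained features and record that one recurrent head has rank at most $N$ across a cut. Several of these works handle normalization, which we do not. To our knowledge, none determines the optimal number of directions surviving a given depth.

François et al. (2025) prove a trade-off between range and resolution for a single time-invariant recurrence, in terms of its state size. For deep selective models, counting states gives only $L\ge d/N$ for full-rank transport. Within the class (1), Theorem 6.1 improves this to the optimal $\Omega(d\log d)$, independently of $N$.

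Our proofs borrow several ideas. The use of martingales to separate an inhomogeneous Markov chain into almost non-communicating parts goes back to Blackwell (1945); see Sonin (2008). Our upper bounds measure how much space each part must occupy at a finite horizon. They use Cramér's change of measure and Vitali's greedy selection. Confinement by opposing drifts is a standard mechanism of metastability, used for time-inhomogeneous chains by Huang (2016), and our exponential drift estimate is in the style of Hajek (1982). Logarithmic overheads also arise in coding over cascades of noisy channels (Niesen et al., 2007). The gated skip in (1) is a highway connection (Srivastava et al., 2015).

## Appendix B. Proofs

We use four standard facts.

- **Eckart–Young.** If $\dim V\le K_0$, then $\sum_{i>K_0}\sigma_i(A)^2$ is at most the sum of the squared distances of the rows of $A$ from the subspace $V$.
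- **Horn (1950).** The quantity $\Gamma_K(A)=(\prod_{i\le K}\sigma_i(A))^{1/K}$ satisfies $\Gamma_K(AA')\le\Gamma_K(A)\Gamma_K(A')$.
- **Compression.** If $U,U'$ have orthonormal columns, then $\sigma_i(U^\top AU')\le\sigma_i(A)$.
- **Entropy inequality.** For any event $E$, $\mathrm{KL}(\mathbb Q\|\mathbb P)\ge\mathbb Q(E)\log(1/\mathbb P(E))-\log2$.

Unmarked vector norms are Euclidean.

### B.1 Random Walk Form and a Packing Lemma

Let $f_j(t,i)$ be row $(t,i)$ of $M_{L-j}\cdots M_1$. Thus $f_0$ lists the rows of $P$, and $f_L$ those of the identity. For $t\le0$, put $f_j(t,i)=0$ and extend each layer admissibly, with all recurrent gates equal to $\alpha$.

Every vector of $\ell_1$ norm at most one is the mean of a random signed basis vector. We call drawing that index and sign *sampling* the vector. Define a Markov chain on triples $(t,i,\pm)$, whose step from time $j$ to $j+1$ uses layer $L-j$ as follows.

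1. With probability $1-p_{t,i}$, stay at $t$ and sample $b_{t,i,0}$ to obtain the next channel.
2. Otherwise the step is *active*. Sample $c_{t,i}$ to obtain a state $n$. Visit $s=t,t-1,\dots$, stopping at $s$ with probability $1-a_{s,i,n}$. Then sample $b_{s,i,n}$ to obtain the next channel.

In both cases, multiply the current sign by all sampled signs. Let $\xi\ge0$ denote the decrease in position during a step. Let $Y_j$ be the sign at time $j$ multiplied by $f_j$ at the current position and channel.

**Lemma B.1 (Walk form).** *The process $Y_j$ is a martingale with $\|Y_j\|_1\le1$. Conditionally on the past,*

$$
p_0\alpha^k\le\mathbb P(\xi\ge k),\qquad \mathbb P(\xi\ge k+1)\le\beta\,\mathbb P(\xi\ge k)\qquad(k\ge0).\tag{3}
$$

*An active step has $\xi=k$ with probability at least $(1-\beta)\alpha^k$. It lands outside a given finite set $H$ of positions with probability at least $\alpha^{|H|}$.*

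*Proof.* Unrolling (1), with $x_s=0$ for $s\le0$, gives

$$
h_{t,i,n}=\sum_{s\le t}\Big(\prod_{r=s+1}^ta_{r,i,n}\Big)(1-a_{s,i,n})\,b_{s,i,n}^\top x_s .
$$

The scalar weights are the stopping probabilities, so $\mathbb E[Y_{j+1}\mid\text{past}]=Y_j$. The norm bound follows because $Y_L$ is zero or a signed basis vector. The bounds on $\xi$ follow from $a\in[\alpha,\beta]$. For the last claim, toss all stopping coins in advance. With probability at least $\alpha^{|H|}$, none of the coins in $H$ says stop. ∎

**Lemma B.2 (Packing).** *Let $(\phi_z)$ and $(\psi_y)_{y\in\Omega}$ be finite families of vectors, and let $r_z\ge0$ and $w>0$. Define the halo $H_z=\{y\in\Omega:\min_\pm\|\phi_z\pm\psi_y\|\le r_z\}$. Suppose $|H_z|\ge w$ whenever $\|\phi_z\|>r_z$. Then some subspace $V$ with $\dim V\le|\Omega|/w$ satisfies $\operatorname{dist}(\phi_z,V)\le2r_z$ for every $z$.*

*Proof.* Go through the indices with $\|\phi_z\|>r_z$ in order of increasing $r_z$. Keep an index if its halo is disjoint from all halos kept so far. At most $|\Omega|/w$ indices are kept, and we let $V$ be the span of their vectors. A rejected halo meets a kept halo of no larger radius, so its vector is within $2r_z$ of $V$. The remaining vectors are within $r_z$ of $0$. ∎

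### B.2 Upper Bound on the Singular Values

**Properties of $\kappa$.** Let $p_0>0$ and $\beta<1$. By strict convexity, $\Lambda_-(s)/s$ increases from $m_-$ to $\infty$ on $(0,\log(1/\alpha))$. Likewise $-\Lambda_+(-s)/s$ decreases from $m_+$ to $0$ on $(0,\infty)$. Hence $\theta$ and $\eta$ are well defined and smooth. Since $\kappa_v\to0$ at both endpoints, the maximum in (2) is interior.

Put $u_1=\Lambda_+'(-\eta)$ and $u_2=\Lambda_-'(\theta)$, so that $0<u_1<v<u_2$. Implicit differentiation gives

$$
\Big(\frac1\theta\Big)'=-\frac1{\theta(u_2-v)},\qquad\Big(\frac1\eta\Big)'=\frac1{\eta(v-u_1)}.
$$

At a maximizer we therefore have

$$
\theta(u_2-v)=\eta(v-u_1)=:I,\qquad \kappa=\frac I{u_2-u_1}.\tag{4}
$$

For fixed $v$, $\eta(v)\to\infty$ as $\beta\uparrow1$. Also $\theta(v)\uparrow\log(1/\alpha)$ as $v\to\infty$. Hence $\kappa\to\log(1/\alpha)$ as $\beta\uparrow1$.

For $p_0=1$ and $\beta\downarrow\alpha$, Taylor expansion gives $\theta\sim2(v-m_-)/\varsigma$ and $\eta\sim2(m_+-v)/\varsigma$ uniformly in $v$, where $\varsigma=\alpha/(1-\alpha)^2$. Thus $\kappa\sim(m_+-m_-)/(2\varsigma)\sim(\beta-\alpha)/(2\alpha)$.

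**Lemma B.3 (Unavoidable spreading).** *Let $p_0>0$. For large integers $w$ there are $k=O(w)$ and $\delta=e^{-(\kappa+o(1))w}$ with the following property. For every stack, every starting point and every set $H$ of fewer than $w$ positions, the walk is outside $H$ after $k$ steps with probability at least $\delta$.*

*Proof.* If $\beta=1$, take $k=1$ and $\delta=p_0\alpha^w$, by Lemma B.1.

Let $\beta<1$, and use the parameters in (4). Write $S_k$ for the displacement over $k$ steps. We claim that

$$
\mathbb P(S_k=z)\ge e^{-Ik-O(k^{2/3})}\quad\text{for every integer }z\in[u_1k+k^{2/3},\,u_2k].\tag{5}
$$

Given (5), choose the least $k$ for which this interval contains at least $w$ integers. One of these displacements leads outside $H$, and $Ik=(\kappa+o(1))w$ by (4).

To prove (5), consider the conditional law $\mu$ of one jump. Let $\xi_-$ and $\xi_+$ have tails $p_0\alpha^l$ and $\beta^l$ for $l\ge1$. Realize $\xi_-$, $\xi\sim\mu$ and $\xi_+$ as quantile functions of one uniform variable $U$. By (3) and the explicit tails,

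$$
\xi_-\le\xi\le\xi_+\le C(1+\xi_-).
$$

Reweighting $U$ by $e^{\theta\xi_--\Lambda_-(\theta)}$ costs relative entropy $\theta(u_2-v)=I$ and gives $\mathbb E\xi\ge u_2$. Reweighting by $e^{-\eta\xi_+-\Lambda_+(-\eta)}$ costs $\eta(v-u_1)=I$ and gives $\mathbb E\xi\le u_1$. In both cases $\mathbb E\xi^2\le C$, using $\alpha e^\theta<1$ in the first. Relative entropy is convex and does not increase under maps. Mixing the two reweightings therefore gives, for each $u\in[u_1,u_2]$, a law $\nu$ with mean $u$, second moment at most $C$, and $\mathrm{KL}(\nu\|\mu)\le I$.

Take $u=(z-k^{2/3})/(k-1)$, which lies in $[u_1,u_2]$ for large $k$. Let $\mathbb Q$ draw each of the first $k-1$ jumps from the corresponding $\nu$, leaving the law of the channel and sign given the jump unchanged. The chain rule gives $\mathrm{KL}(\mathbb Q\|\mathbb P)\le Ik$.

Under $\mathbb Q$, the process $S_l-lu$ is a martingale with increments of bounded variance. By Chebyshev's inequality, the event $E=\{z-2k^{2/3}\le S_{k-1}\le z\}$ has $\mathbb Q(E)\ge1-O(k^{-1/3})$. The entropy inequality then gives $\mathbb P(E)\ge e^{-Ik-O(k^{2/3})}$. On $E$, the last jump makes $S_k=z$ with probability at least $p_0(1-\beta)\alpha^{2k^{2/3}}$. ∎

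**Proof of Theorem 3.1(i).** Let $w=\lceil(1+\gamma)g\rceil$, and take $k,\delta$ from Lemma B.3. Put $K_0=\lfloor DT/w\rfloor\le K/(1+\gamma)$.

*Step 1: a long block has nearly rank $K_0$.* Consider a stack of depth $Rk$ with matrix $A$, and start the walk at a uniformly random row. Martingale increments are orthogonal and $\|Y_{Rk}\|\le1$. So some $j$ satisfies $\mathbb E\|Y_{j+k}-Y_j\|^2\le1/R$.

For $z,y\in\Omega=[T]\times[D]$, set

$$
\phi_z=f_j(z),\qquad\psi_y=f_{j+k}(y),\qquad r_z^2=\delta^{-1}\,\mathbb E_{j,z}\|Y_{j+k}-Y_j\|^2,
$$

where $\mathbb E_{j,z}$ refers to the walk started from $z$ at time $j$.

Suppose $\|\phi_z\|>r_z$ and $|H_z|<w$. By Lemma B.3, with probability at least $\delta$ the position at time $j+k$ does not occur in $H_z$. On this event $\|Y_{j+k}-Y_j\|>r_z$, including when the position is nonpositive and $Y_{j+k}=0$. This contradicts the definition of $r_z$.

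Lemma B.2 therefore gives a subspace $V$ with $\dim V\le K_0$. By Jensen's inequality,

$$
\mathbb E\operatorname{dist}(Y_0,V)^2\le\mathbb E\operatorname{dist}(Y_j,V)^2\le\zeta:=\frac4{R\delta}.
$$

By Eckart–Young, $\sum_{i>K_0}\sigma_i(A)^2\le\zeta DT$.

*Step 2: the block contracts volume.* We also have $\sum_i\sigma_i(A)^2\le DT$. Take $R=\lceil4\delta^{-1}(2e^2g)^{2/\gamma}\rceil$. Apply the arithmetic–geometric mean inequality to the numbers $\sigma_i^2$ for $i\le K_0$ and $\sigma_i^2/\zeta$ for $K_0<i\le K$. Since $(K-K_0)/K\ge\gamma/2$ and $\zeta\le1$,

$$
\Gamma_K(A)^2\le2g\,\zeta^{\gamma/2}\le e^{-2}.
$$

*Step 3: iteration.* Split a stack of depth $L$ into $\lfloor L/(Rk)\rfloor$ such blocks and a remainder. The remainder has squared Frobenius norm at most $DT$, so its $\Gamma_K$ is at most $\sqrt g$. Horn's inequality gives

$$
\sigma_K(P)\le\Gamma_K(P)\le3\sqrt g\,e^{-L/(Rk)}.
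$$

For large $g$ we have $Rk\le e^{(1+2\gamma)\kappa g}$. Replacing $\gamma$ by $\gamma/2$ completes the proof. ∎

### B.3 The Matching Construction

**Lemma B.4 (Moving cells).** *Let $p_0>0$ and $\beta<1$. Fix $v\in(m_-,m_+)$ and $\gamma\in(0,1)$. For every large integer $q$ and all $L,T$, there is a stack with $D=N=1$ whose matrix has a compression $G$ of size at least $(T-vL)/q-2$ with these properties. It is triangular with constant diagonal*

$$
s\ge(1-C/q)\big(1-Ce^{-(1-\gamma)\kappa_vq}\big)^L,
$$

*and it satisfies $\|G\|_{op}\le1$ and $\sigma_{\min}(G)\ge2s-1$. Here $C$ may depend on $v$.*

*Proof.* Put $q_+=\kappa_vq/\theta$ and $q_-=\kappa_vq/\eta$, so that $q_-+q_+=q$. At time $j$, position $t$ belongs to *cell* $l\in\mathbb Z$ if its *offset* $r=-t-vj-lq$ lies in $[-q_-,q_+)$. Each cell has $q$ positions. Define layer $L-j$ by the following table, with $b_{t,1,1}=1$ everywhere.

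| Offset | Gate $a$ | Weight $p$ | $c$ and $b_{t,1,0}$ |
|---|---|---|---|
| $[-q_-,-q_-+v)$ (dead) | $\alpha$ | $p_0$ | $0$ |
| $[-q_-+v,0)$ (fast) | $\beta$ | $1$ | $1$ |
| $[0,q_+)$ (slow) | $\alpha$ | $p_0$ | $1$ |

Then $P$ is the restriction to $[T]$ of the transition matrix of a $q$-periodic walk on $\mathbb Z$, killed whenever it begins a step at a dead offset. A step changes the offset by $\xi-v\ge-v$, so the cell index of a surviving walk never decreases.

At least $(T-vL)/q-2$ consecutive cells lie in $[T]$ at both times $0$ and $L$. Let $G$ be the compression of $P$ by their normalized indicator vectors at these two times. It is a section of a nonnegative triangular Toeplitz matrix with row sums at most one. Hence $\|G-s\,\mathrm{Id}\|_{op}\le1-s$, which gives both singular value bounds.

It remains to bound $s$. It is at least the probability that a walk started uniformly in a cell keeps its offset in $J=[-q_-+v,q_+)$ for $L$ steps. A transition from $J$ to $J$ involves only gates at offsets in $[-q_-+v,q_++v)$, and the gates on $[q_+,q_++v)$ equal $\alpha$. We may therefore compute this probability for the walk that is fast at all negative offsets and slow at all nonnegative ones.

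Let $\tilde\theta=(1-\gamma)\theta$ and $\tilde\eta=(1-\gamma)\eta$. Strict convexity gives

$$
\rho:=\max\big\{e^{\Lambda_-(\tilde\theta)-v\tilde\theta},\ e^{\Lambda_+(-\tilde\eta)+v\tilde\eta}\big\}<1 .
$$

Write $r'=r+\xi-v$ and consider two cases.

- If $r\ge0$, then $\mathbb Ee^{\tilde\theta r'}\le\rho e^{\tilde\theta r}$ and $e^{-\tilde\eta r'}\le e^{\tilde\eta v}$.
- If $r<0$, the jump has the fast law on the event $r+\xi<0$, so $\mathbb Ee^{-\tilde\eta r'}\le\rho e^{-\tilde\eta r}+e^{\tilde\eta v}$. Past offset $0$ it continues with probability $\alpha$ per position. Since $\alpha e^{\tilde\theta}<1$, we get $\mathbb Ee^{\tilde\theta r'}\le C$.

Thus $W(r)=e^{\tilde\theta r}+e^{-\tilde\eta r}$ satisfies $\mathbb EW(r')\le\rho W(r)+C$.

Put $\delta=e^{\tilde\eta v-(1-\gamma)\kappa_vq}$ and $\chi=1-\delta W$. Then $\chi\le1$ everywhere and $\chi\le0$ outside $J$. For large $q$ we have $\rho\le1-C\delta$, so

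$$
\mathbb E[\chi(r');\,r'\in J]\ge1-C\delta-\rho\delta W(r)\ge(1-C\delta)\chi(r).
$$

By induction, a walk from $r\in J$ remains in $J$ for $L$ steps with probability at least $(1-C\delta)^L\chi(r)$. The sum of $\delta W$ over the starting offsets in $J$ consists of two geometric series and is $O(1)$. Only $O(1)$ offsets are dead. Averaging over the cell gives the bound on $s$. ∎

For general $D$ and $N$, we run this construction separately in every channel and leave the extra states unused.

**Proof of Theorem 3.1(ii).** Since (2) tends to $\log(1/\alpha)$ as $\beta\uparrow1$, it suffices to treat $\beta<1$. Apply Lemma B.4 with the optimal $v$ and $q=\lfloor(1-\gamma)g\rfloor$. Let $G$ be the direct sum over the channels, and let $K'$ be its size. If $vL+2g\le\gamma T/2$, then

$$
K'\ge K\,\frac{1-\gamma/2}{1-\gamma}\ge(1+\gamma/2)K .
$$

Since $\|G\|_{op}\le1$, we have $s^{K'}=\det G\le\sigma_K(G)^{K'-K}$. For large $g$ it follows that

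$$
\sigma_K(P)\ge s^{3/\gamma}\ge(1-\gamma)\exp\big(-Le^{-(1-3\gamma)\kappa g}\big).
$$

Replace $\gamma$ by $\gamma/3$. ∎

**Proof of Corollary 3.2.** Part (i) of Theorem 3.1 with $K=\lceil(1+2\gamma)\kappa DT/\log L\rceil$ gives $\sigma_K\to0$. Part (ii) with $K=\lfloor(1-2\gamma)\kappa DT/\log L\rfloor$ gives $\sigma_K\ge1-\gamma-o(1)$. In both cases $g\to\infty$ and $g=O(\log L)$. Let $\gamma\downarrow0$. ∎

### B.4 Time Invariance and Cutoff

**Proof of Proposition 3.3.** A state with constant gate $1$ vanishes identically, so we may replace it by one with gate $\alpha$ and $b=0$. Extend the layers time-invariantly to $t\le0$. Condition on which steps are active and on the chosen states and channels. If $m$ steps are active, the displacement is then a sum of $m$ independent geometric variables with parameters in $[\alpha,1)$.

Each has a characteristic function of squared modulus at most $(1+4\alpha\sin^2(\omega/2))^{-1}$. By Fourier inversion,

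$$
\text{every value of the displacement has conditional probability at most }C/\sqrt{m+1}.\tag{6}
$$

The number $m$ stochastically dominates $\mathrm{Bin}(L,p_0)$, so all entries of $P$ are $O(L^{-1/2})$. Rows have $\ell_1$ norm at most one. Hence $\epsilon^2\operatorname{rank}_\epsilon(P)\le\|P\|_F^2=O(DT/\sqrt L)$. ∎

**Proof of Proposition 3.4.** For the first claim, the upper bound is Corollary 3.2. For the lower bound we may assume $\beta<1$. Use Lemma B.4 with a fixed $v\le(1+\gamma)m_-$ and $q=\lceil C\log L\rceil$. Then $T-vL\ge\gamma^2T$, and $s\to1$ if $C$ is large.

For the second claim, the $\ell_1$ norm of a row is at most $\mathbb P(S_L<T)$. By (3), this is at most $e^{\lambda T+L\Lambda_-(-\lambda)}$ for every $\lambda>0$. Since $\Lambda_-(-\lambda)=-m_-\lambda+O(\lambda^2)$, a small fixed $\lambda$ gives $e^{-cT}$. ∎

### B.5 Upper Bound on Transport across a Gap

**Lemma B.5.** *Let $\beta<1$ and $p_0\ge0$. For large $d$, every stack satisfies*

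$$
\operatorname{rank}_\epsilon(B)\le CD\big(L/\log d+d^{1-c}\big).
$$

*Proof.* Restrict every $f_j$ to the columns of $B$. Then $Y_j$ is still a martingale, and $Y_L=0$ unless the final position is at most $d$. Start the walk at a uniformly random row of $B$. Put

$$
w=\Big\lfloor\frac{\log d}{2\log(1/\alpha)}\Big\rfloor,\qquad\delta=(1-\beta)\alpha^w\ge(1-\beta)d^{-1/2}.
$$

*Step 1: choose a zone where $Y$ barely changes.* Let $\tau(t)$ be the first time at which the position is at most $t$, or $L$ if there is none. The gap $(d,2d]$ contains $\lfloor d/(2w)\rfloor$ disjoint zones $(t_0-2w,t_0]$. By optional stopping and orthogonality, one of them satisfies

$$
\mathbb E\|Y_{\tau'}-Y_\tau\|^2\le4w/d,\qquad\text{where }\tau=\tau(t_0),\ \ \tau'=\tau(t_0-2w).
$$

Call $z=(j,t,i)$ an *entrance* if $t\in(t_0-w,t_0]$. For each entrance, let $\phi_z=f_j(t,i)$ and $r_z^2=4\delta^{-1}\mathbb E_z\|Y_{\tau'}-\phi_z\|^2$, for the walk started from $(t,i,+)$ at time $j$. Take

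$$
\Omega=[L]\times\{t_0-3w+1,\dots,t_0\}\times[D],\qquad\psi_{(j,t,i)}=f_j(t,i).
$$

*Step 2: halos have size of order $w^2$.* Suppose $\|\phi_z\|>r_z$. Say the walk from $z$ *strays* when $\|Y-\phi_z\|>r_z$. By Doob's maximal inequality, it strays by time $\tau'$ with probability at most $\delta/4$.

Call a time *wide* if it is the first coordinate of at least $w$ elements of $H_z$. Consider an active step from a position $t$ in the zone to a time that is not wide. One of $t,t-1,\dots,t-w+1$ has no halo element at that time. By Lemma B.1, the step strays with probability at least $\delta$. Applying this to the first such step shows that, with probability at least $3/4$, no such step occurs by time $\tau'$.

If the walk does not stray, then $Y_{\tau'}\ne0$, so it has left the zone. Hence, with probability at least $1/2$, it travels a distance of at least $w$ using only steps to wide times. Each step has conditional mean length at most $m_+$. There are therefore at least $w/(2m_+)$ wide times, and $|H_z|\ge w^2/(2m_+)$.

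*Step 3: packing.* Lemma B.2 gives a subspace $V$ with $\dim V\le6m_+DL/w$. At time $\tau$ there are three possibilities: the walk has not reached the zone and $Y_\tau=0$; it is at an entrance; or it has overshot $t_0$ by at least $w$. The last has probability at most $\beta^w$, by (3). By Jensen's inequality and the strong Markov property,

$$
\mathbb E\operatorname{dist}(Y_0,V)^2\le\beta^w+\frac{64w}{\delta d}\le d^{-c}.
$$

Eckart–Young now gives $\operatorname{rank}_\epsilon(B)\le\dim V+\epsilon^{-2}Dd^{1-c}$. ∎

**Proof of Theorem 4.1.** (i) Condition as in (6). If $m\ge d/(2m_+)$, every displacement has probability $O(d^{-1/2})$. Otherwise the displacement has mean at most $d/2$ and variance $O(d)$, so it exceeds $d$ with probability $O(1/d)$. Thus all entries of $B$ are $O(d^{-1/2})$, and $\|B\|_F^2=O(D\sqrt d)$.

(ii) Let $\beta<1$. For $L\le2T/m_-$, the upper bound is Lemma B.5. For larger $L$, Proposition 3.4 gives $\|B\|_F^2\le Dd\,e^{-cd}$.

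Let $\beta=1$. The block $B$ factors through the $DNL$ recurrent states at position $d$. So its rank is at most $Dd^{1-\gamma/2}$ when $L\le d^{\gamma/2}$. For larger $L$, apply the upper bound of Corollary 3.2.

For the lower bound we may assume $\beta<1$. Use Lemma B.4 with any fixed $v$, $L=\lceil2d/v\rceil$ and $q=\lceil C\log d\rceil$, so that $s\to1$. Every retained cell moves by $vL\ge2d$, so it lies in the last third at time $0$ and in the first third at time $L$. Thus $G$ is a compression of $B$, of size at least $(d-v)/q-2$ per channel. ∎

### B.6 Transport with Selective Polarization

**Proof of Theorem 6.1.** The upper bound and the converse follow from Lemma B.5. For the construction, it suffices to treat $D=N=1$. Set all recurrent gates to $\alpha$ and all $b,c$ to $1$, and use only $p\in\{0,1\}$. A step then either rests or makes a geometric jump $\xi$ with $\mathbb P(\xi\ge k)=\alpha^k$.

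*The schedule.* Let $v=\frac12\mathbb E\xi$, and fix $\lambda>0$ with $\mathbb Ee^{\lambda(v-\xi)}\le1$. For a large constant $C_1$, put

$$
q=\lceil C_1\log d\rceil,\qquad n=\min\Big\{d,\Big\lfloor\frac{vL-2d-q}{3q}\Big\rfloor\Big\},\qquad L_1=\Big\lceil\frac{3qn+q+2d}v\Big\rceil .
$$

Then $L_1\le L$, and $L_1\le d^2$ for large $d$.

Use the coordinate $x=2d-t$, in which walks move to the right. For $i\in[n]$, walk $i$ starts at $x=-i$ and has goal $x=2d-i$. These are positions $2d+i$ and $i$, respectively. Let $\pi_i(j)=vj-3qi$. At time $j$, set $p=1$ exactly on the union of the windows

$$
E_i(j)=[\pi_i(j)-q,\ \pi_i(j))\cap[-i,\ 2d-i),\qquad i\in[n].
$$

All windows are empty from time $L_1$ on.

*An ideal walk.* Fix $i$, and draw independent jumps $\xi_0,\xi_1,\dots$. The ideal walk starts at $X_0=-i$. It moves by $\xi_j$ if $X_j<\min\{\pi_i(j),2d-i\}$, and otherwise rests. Run indefinitely, it reaches its goal almost surely. By memorylessness, it overshoots by $k$ with probability $(1-\alpha)\alpha^k$.

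Consider the event that $\xi_j<q$ for all $j<L_1$, and that $\sum_{j'\le l<j}(v-\xi_l)\le q-v$ for all $j'\le j\le L_1$. For large $C_1$, it fails with probability at most

$$
L_1\alpha^q+L_1^2e^{-\lambda(q-v)}\le d^{-2}.
$$

On this event, two properties hold for $j\le L_1$.

(a) Either $X_j=-i$ or $X_j<\pi_i(j)+q$. Indeed, every jump starts below $\pi_i$ and is shorter than $q$.

(b) Either $X_j\ge2d-i$ or $X_j\ge\pi_i(j)-q$. This is clear at a rest. The walk rests at time $0$, so each run of active steps follows a rest and begins at most $v$ below $\pi_i$. During the run, it loses at most a further $q-v$.

By (b), the ideal walk has reached its goal by time $L_1$.

*The true walk agrees with it on this event.* When the ideal walk moves, (b) places it in $E_i(j)$. When it rests, it lies outside $E_i(j)$. Windows with $i'<i$ lie in $\{x\ge\max(-i+1,\pi_i(j)+2q)\}$, which it avoids by (a). Windows with $i'>i$ lie in $\{x<\min(2d-i,\pi_i(j)-3q)\}$, which it avoids by (b).

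*The singular values.* Row $2d+i$ of $P$ is therefore within $2d^{-2}$ in $\ell_1$ of the vector with entries $(1-\alpha)\alpha^{i-t}\mathbf 1[t\le i]$. So the leading $n\times n$ corner of $B$ is within $2d^{-3/2}$ in Frobenius norm of $(1-\alpha)(\mathrm{Id}-\alpha Z)^{-1}$, where $Z$ is the lower shift matrix. All singular values of the latter matrix are at least $(1-\alpha)/(1+\alpha)>\epsilon$.

Hence $\operatorname{rank}_\epsilon(B)\ge n$ for large $d$. Finally, for a sufficiently large $C$, we have $n=\Omega(\min\{d,L/\log d\})$ when $L\ge Cd$, and $n=d$ when $L\ge Cd\log d$. ∎
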